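# Two Discs Are Enough: A Direct Proof of the Detectability Transitions in Self, Joint, and Cross Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal shared by two high-dimensional variables can be sought in their self covariances, their joint covariance, or their cross covariance. For an additive spike model, Swain, Ridout, and Nemenman found a Baik–Ben Arous–Péché transition in each matrix. They concluded that the joint and cross covariances detect the signal first, and that the mismatch of dimensions decides between these two. We prove these results without spectral densities, Stieltjes transforms, or free probability. At fixed overlaps with the signal, the largest correlation that noise can produce converges to the largest dot product between two discs in the plane. Gaussian comparison gives the upper bound, and removing two samples gives the lower bound. The thresholds, outliers, and overlaps then follow from the Cauchy–Schwarz inequality, for all aspect ratios and signal strengths.

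## I. INTRODUCTION

Paired measurements, such as neural activity and behavior, often have more coordinates than samples. Sampling noise then produces large spurious correlations. A true shared signal becomes visible in a covariance matrix only above a threshold, the Baik–Ben Arous–Péché (BBP) transition [1].

Swain, Ridout, and Nemenman [2] asked which covariance matrix reveals such a signal first. Their main result, for an additive spike in Gaussian noise, has three parts.

1. The self, joint, and cross covariances each have a BBP transition, with computable thresholds and overlaps [Eqs. (14)–(20) below].
2. Whenever the self covariances detect the shared signal, so do the joint and the cross covariance. The converses fail [Secs. III C and III D].
3. Neither of the latter two methods is always better. The cross covariance can win when the dimensions are mismatched [Sec. III E].

The difficult case is the cross covariance. The derivation in Ref. [2] starts from a cubic equation for the Stieltjes transform of the noise, obtained by free probability [3,4], and inserts it into the general theory of spiked rectangular matrices [5]. It solves the resulting equations numerically, or analytically in a limit. A complete proof along these lines must also exclude outliers of the noise itself and analyze the transform at the spectral edge. Even for unspiked square factors, the recent simple proof of convergence of the largest singular value [6] relies on the limiting density and on exact finite-size moment formulas. Related latent feature models have been solved by Mergny and Zdeborová [7], with free probability and resolvents, and by Léger and Chatelain [8], with deterministic equivalents. Both papers also compare cross and self covariances in their models.

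Here we prove all three parts without computing a spectral distribution. We maximize the noise over vectors with prescribed overlaps with the spike, and then maximize over the overlaps. One planar formula solves the first problem for all three matrices.

Several ingredients are borrowed. The comparison process in our upper bound is that of Chevet and Gordon [9]. Peng [10] applied Gaussian comparison to spiked matrices. Montanari and Richard [11] applied it at constrained overlap, with matching lower bounds from message passing. Our rotations adapt the first step of the reduction of Trotter and Silverstein [12], which Bloemendal and Virág [13] used for spiked matrices. To our knowledge, the two-disc formula and the contraction that proves its sharpness are new.

## II. MODELS

Let $G$ and $H$ be independent $T\times N_X$ and $T\times N_Y$ matrices with i.i.d. $\mathcal N(0,1/T)$ entries. Fix signal strengths $a,b>0$ and deterministic unit vectors $\hat v_x,\hat v_y$. Put $c^2=a^2+b^2$, $\theta=ab$, and $\hat v_z=(a\hat v_x,b\hat v_y)/c$. The additive spike model of Ref. [2] is the joint covariance

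$$C_Z=(G\;\,H)^\top(G\;\,H)+c^2\hat v_z\hat v_z^\top .\tag{1}$$

Its blocks are the self and cross covariances,

$$C_X=G^\top G+a^2\hat v_x\hat v_x^\top,\qquad C_Y=H^\top H+b^2\hat v_y\hat v_y^\top,\qquad C_{XY}=G^\top H+\theta\,\hat v_x\hat v_y^\top.\tag{2}$$

We let $T\to\infty$ with $N_X/T\to q_X$ and $N_Y/T\to q_Y$, where $q_X,q_Y\in(0,\infty)$, and write $q_Z=q_X+q_Y$. Limits of random quantities are almost sure unless stated otherwise.

For each matrix, $\lambda_{\max}$ denotes the largest eigenvalue (singular value, for $C_{XY}$), and $\lambda_+$ denotes its limit without the spike. Appendix B confirms that $\lambda_+$ is the edge of the noise bulk. There is an *outlier* if $\lim\lambda_{\max}>\lambda_+$. By Weyl's inequality, a rank-one spike cannot produce a second one. As in Ref. [2], a method *succeeds* if its outlier vectors have nonzero limiting overlaps with both $\hat v_x$ and $\hat v_y$.

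We use two textbook facts about Gaussian variables [14].

*Sudakov–Fernique inequality.* Let $\xi_i$ and $\eta_i$ be continuous centered Gaussian processes on a compact index set. If $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\eta_i-\eta_j)^2$ for all $i,j$, then $\mathbb E\max_i\xi_i\le\mathbb E\max_i\eta_i$.

*Concentration.* An $L$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb P(|\phi-\mathbb E\phi|>\epsilon)\le2e^{-\epsilon^2/2L^2}$. In particular, $\mathbb E|\phi-\mathbb E\phi|^4\le16L^4$.

## III. RESULTS

### A. Noise at fixed overlap

For $m,n\in[-1,1]$, let $U_m$ be the set of unit vectors $u$ with $u\cdot\hat v_x=m$, and let $V_n$ be the set of unit vectors $v$ with $v\cdot\hat v_y=n$. Define

$$F(m,n)=\max_{u\in U_m,\,v\in V_n}Gu\cdot Hv,\qquad F_X(m)=\max_{u\in U_m}|Gu|.\tag{3}$$

Throughout, we abbreviate

$$s=\sqrt{1-m^2},\qquad r=\sqrt{1-n^2},\qquad A=s\sqrt{q_X},\qquad B=r\sqrt{q_Y}.\tag{4}$$

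Draw discs of radii $A$ and $B$ around the standard basis vectors $e_1,e_2$ of the plane, and set

$$\Lambda(m,n)=\max\{x\cdot y:\ |x-e_1|\le A,\ |y-e_2|\le B\}.\tag{5}$$

In this subsection we prove that, *almost surely and uniformly in $m$ and $n$,*

$$F(m,n)\to\Lambda(m,n),\qquad F_X(m)\to1+A.\tag{6}$$

**The two discs.** Maximizing over $y$ in Eq. (5) leaves $x_2+B|x|$. This is convex in $x$, so we may take $|x-e_1|=A$. Writing $x_1=1+\xi$ gives

$$\Lambda=\max_{|\xi|\le A}\Big[\sqrt{A^2-\xi^2}+B\sqrt{1+2\xi+A^2}\,\Big].\tag{7}$$

The same calculation gives the same value for balls around $e_1,e_2$ in any higher dimension. For any $t>0$, Cauchy–Schwarz bounds the square of the bracket by

$$(t+B^2)\Big(\frac{A^2-\xi^2}{t}+1+2\xi+A^2\Big)=(t+B^2)\,\frac{(1+t)(A^2+t)-(\xi-t)^2}{t}.$$

Therefore

$$\Lambda^2\le\frac{(1+t)(A^2+t)(B^2+t)}{t}.\tag{8}$$

The bound is attained exactly when $\xi=t$ and $B^2(A^2-t^2)=t^2(1+2t+A^2)$. The second condition forces $t<A$, so that $\xi=t$ is allowed. Rearranging it, Eq. (8) is an equality if and only if

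$$(1+t)\Big(\frac{t}{A^2+t}+\frac{t}{B^2+t}\Big)=1.\tag{9}$$

**Upper bound.** Let $U\subset\mathbb R^{N_X}$ be a compact set of unit vectors, and let $K\subset\mathbb R^T$ be compact. Take new independent vectors $g\in\mathbb R^T$ and $h\in\mathbb R^{N_X}$ with i.i.d. $\mathcal N(0,1/T)$ entries. On $U\times K$, compare the process $Gu\cdot y$ with $g\cdot y+|y|\,h\cdot u$. The mean squared increment of the second exceeds that of the first by

$$\frac1T\Big[(|y|-|y'|)^2+2\big(|y||y'|-y\cdot y'\big)(1-u\cdot u')\Big]\ge0 .$$

With $\rho=\max_{u\in U}|h\cdot u|$, the Sudakov–Fernique inequality gives

$$\mathbb E\max_{u\in U,\;y\in K}Gu\cdot y\ \le\ \mathbb E\max_{|x-g|\le\rho,\;y\in K}x\cdot y.\tag{10}$$

Thus the image of $U$ under $G$ may be replaced by a ball.

Apply Eq. (10) with $U=U_m$ and $K=HV_n$, conditionally on $H$. Then apply it to $H$ and $V_n$, conditionally on the ball just obtained. This bounds $\mathbb EF$ by the expected largest dot product between two independent balls. By the law of large numbers, their radii tend to $A$ and $B$, and their centers, after a rotation, tend to $e_1$ and $e_2$. These limits hold in $L^2$ and the dot product is bilinear, so

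$$\mathbb EF(m,n)\le\Lambda(m,n)+o(1).$$

Taking $K$ to be the unit ball in Eq. (10) also gives $\mathbb EF_X(m)\le1+A+o(1)$. Taking $U$ to be the whole sphere as well gives $\mathbb E\|G\|\le1+\sqrt{q_X}+o(1)$, and likewise for $H$.

**Lower bound.** We show that $F$ and $\Lambda$ each contain a scaled copy of themselves, with the same remainder. Let $m,n\in(0,1]$, and choose coordinates in which $\hat v_x$ and $\hat v_y$ are the first basis vectors.

First rotate $\mathbb R^T$, by Gram–Schmidt, so that the first columns of $G$ and $H$ lie in the first two coordinates. These columns then tend to $e_1$ and $e_2$. Next consider the remaining $N_X-1$ columns of $G$. Rotate $\mathbb R^{N_X-1}$, again by Gram–Schmidt, so that the top two rows of this block lie in its first two coordinates. Do the same for $H$. None of these rotations changes $F$, and they give

$$G=\begin{pmatrix}e_1&\sqrt{q_X}\,\Pi\\0&G'\end{pmatrix}+o(1),\qquad H=\begin{pmatrix}e_2&\sqrt{q_Y}\,\Pi\\0&H'\end{pmatrix}+o(1).\tag{11}$$

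Here $\Pi$ extracts the first two coordinates of a vector. The errors are confined to the top two rows, and their norms vanish in $L^2$ by the law of large numbers. Each rotation depends only on the columns or rows that it aligns, which are independent of the remaining block. Hence $G'$ and $H'$ are independent matrices with $T-2$ rows and i.i.d. $\mathcal N(0,1/T)$ entries.

Write a maximizing pair in Eq. (5) as $x=e_1+Ap$ and $y=e_2+Bp'$, with unit vectors $p,p'\in\mathbb R^2$. Set

$$M=\operatorname{diag}(m,n),\qquad D=\operatorname{diag}(s,r),\qquad m'=|Mp|,\qquad n'=|Mp'|.$$

Then $M^2+D^2=I$, and $\min(m,n)\le m',n'\le1$.

Restrict the maximum in Eq. (3) to $u=(m,su')$ and $v=(n,rv')$, where $u',v'$ are unit vectors with $\Pi u'=Mp$ and $\Pi v'=Mp'$. By Eq. (11),

$$Gu=\big(Mx+o(1),\ sG'u'\big),\qquad Hv=\big(My+o(1),\ rH'v'\big).$$

The allowed $u'$ lie in the fixed hyperplane spanned by $(Mp,0)$ and $\ker\Pi$. They are exactly the unit vectors of this hyperplane that have overlap $m'$ with $(Mp,0)/m'$. The allowed $v'$ have the same description, with overlap $n'$. Maximizing $G'u'\cdot H'v'$ is therefore the original problem again, and

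$$\mathbb EF(m,n)\ \ge\ Mx\cdot My+sr\,\frac{T-2}{T}\,\mathbb EF'(m',n')-o(1),\tag{12}$$

where $F'$ is $F$ for the sizes $(T-2,N_X-2,N_Y-2)$.

The discs split in the same way. We have $Dx=s(e_1+\sqrt{q_X}\,Dp)$ and $Dy=r(e_2+\sqrt{q_Y}\,Dp')$, with $|Dp|^2=1-m'^2$ and $|Dp'|^2=1-n'^2$. Hence

$$\Lambda(m,n)=Mx\cdot My+Dx\cdot Dy\ \le\ Mx\cdot My+sr\,\Lambda(m',n').\tag{13}$$

Let $\Delta(m,n)$ be the supremum of $\limsup(\Lambda-\mathbb EF)$ over all sequences of sizes with limiting ratios $q_X,q_Y$. The upper bound gives $\Delta\ge0$, and $\mathbb EF\ge0$ gives $\Delta\le\Lambda(0,0)$. Subtracting Eq. (12) from Eq. (13),

$$\Delta(m,n)\le sr\,\Delta(m',n').$$

For any $\epsilon>0$, the map $(m,n)\mapsto(m',n')$ preserves the square $[\epsilon,1]^2$, on which $sr\le1-\epsilon^2$. Thus $\sup\Delta\le(1-\epsilon^2)\sup\Delta$ on this square, and $\Delta=0$. We conclude that $\mathbb EF\to\Lambda$ for $m,n>0$. Negative overlaps follow by reversing $\hat v_x$ or $\hat v_y$.

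**Almost sure, uniform convergence.** By concentration, $\|G\|$ has bounded fourth moment and $\limsup\|G\|\le1+\sqrt{q_X}$, and likewise for $H$. Now $F$ is $\|H\|$-Lipschitz in $G$, and its average over $G$ is $\mathbb E\|G\|$-Lipschitz in $H$. The entries have variance $1/T$, so concentration in each matrix gives $\mathbb E|F-\mathbb EF|^4=O(T^{-2})$. By Borel–Cantelli, $F\to\Lambda$ at all nonzero rational $m,n$.

Replacing a unit vector $u=(m,su')$ by $(\tilde m,\tilde su')$ changes $Gu\cdot Hv$ by at most $\|G\|\|H\|\,|(m,s)-(\tilde m,\tilde s)|$, and similarly for $v$. The functions $F$ are thus almost surely equicontinuous. Since $\Lambda$ is continuous, the convergence is uniform.

**A single matrix.** The upper bound and concentration give $\limsup F_X(m)\le1+A$. Conversely, $F(m,0)\le F_X(m)\|H\|$, and $\xi=A$ in Eq. (7) gives $\Lambda(m,0)\ge\sqrt{q_Y}(1+A)$. So

$$\liminf F_X(m)\ge\frac{\sqrt{q_Y}}{1+\sqrt{q_Y}}\,(1+A).$$

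Because $F_X$ does not involve $H$, we may take $q_Y$ arbitrarily large. Uniformity again follows from equicontinuity. This completes the proof of Eq. (6).

Under uniform convergence of continuous functions on a compact set, the maxima converge, and maximizers accumulate only at maximizers of the limit. Finding $\lambda_{\max}$ and the overlaps is therefore now a deterministic problem.

### B. Additive spike self covariances

We have $\lambda_{\max}(C_X)=\max_m[a^2m^2+F_X(m)^2]$, and the overlap of a leading eigenvector $\hat v_{x,\rm self}$ is a maximizer. By Eq. (6), the bracket tends to

$$a^2(1-s^2)+(1+s\sqrt{q_X})^2=1+a^2+2\sqrt{q_X}\,s-(a^2-q_X)s^2,\qquad 0\le s\le1.$$

Define

$$a_{\rm crit}^2=q_X+\sqrt{q_X}.\tag{14}$$

For $a\le a_{\rm crit}$, the quadratic is strictly increasing on $[0,1]$. Its only maximizer is $s=1$, so the overlap vanishes and $\lambda_{\max}\to\lambda_+=(1+\sqrt{q_X})^2$. For $a>a_{\rm crit}$, the only maximizer is $s=\sqrt{q_X}/(a^2-q_X)<1$, and

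$$\lambda_{\max}\to a^2+\frac{a^2}{a^2-q_X}>\lambda_+,\qquad|\hat v_{x,\rm self}\cdot\hat v_x|^2\to1-\frac{q_X}{(a^2-q_X)^2}.\tag{15}$$

The same holds for $Y$, with $b_{\rm crit}^2=q_Y+\sqrt{q_Y}$. The self covariances thus succeed exactly when $a>a_{\rm crit}$ and $b>b_{\rm crit}$.

### C. Additive spike joint covariance

The matrix $C_Z$ is a self covariance with parameters $c$ and $q_Z$. It has an outlier exactly when $c>c_{\rm crit}$, where

$$c_{\rm crit}^2=q_Z+\sqrt{q_Z},\qquad|\hat v_{z,\rm joint}\cdot\hat v_z|^2\to\mu^2=\begin{cases}1-q_Z/(c^2-q_Z)^2,&c>c_{\rm crit},\\0,&c\le c_{\rm crit}.\end{cases}\tag{16}$$

Let $\hat v_{x,\rm joint}$ be the normalized $X$ block of the leading eigenvector $\hat v_{z,\rm joint}$. Rotational symmetry (Appendix A) gives

$$|\hat v_{x,\rm joint}\cdot\hat v_x|^2\to\frac{\mu^2a^2/c^2}{\mu^2a^2/c^2+(1-\mu^2)\,q_X/q_Z},\tag{17}$$

and similarly for $Y$. So the joint covariance succeeds exactly when $c>c_{\rm crit}$.

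Since $\sqrt{q_X+q_Y}<\sqrt{q_X}+\sqrt{q_Y}$, we have $c_{\rm crit}^2<a_{\rm crit}^2+b_{\rm crit}^2$. As observed in Ref. [2], success of the self covariances then implies success of the joint covariance. Just below $(a_{\rm crit},b_{\rm crit})$, the joint covariance succeeds although neither self covariance has an outlier.

### D. Additive spike cross covariance

For $t>0$, define two strictly decreasing functions,

$$\Theta(t)=\sqrt{q_Xq_Y(1+1/t)},\qquad k(t)=1-(1+t)\Big(\frac{t}{q_X+t}+\frac{t}{q_Y+t}\Big).\tag{18}$$

The function $k$ falls from $1$ to $-\infty$, so it has a single zero $t_*$. This zero determines the threshold:

$$t_*^2\,(1+q_Z+2t_*)=q_Xq_Y,\qquad\theta_{\rm crit}=\Theta(t_*).\tag{19}$$

Choose $t\in(0,t_*]$ with $\Theta(t)=\max(\theta,\theta_{\rm crit})$. Explicitly, $t=t_*$ for $\theta\le\theta_{\rm crit}$, and $t=q_Xq_Y/(\theta^2-q_Xq_Y)$ otherwise. We show that the leading singular value and vectors satisfy

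$$\begin{gathered}\lambda_{\max}^2\to\frac{(1+t)(q_X+t)(q_Y+t)}{t},\\[4pt]|\hat v_{x,\rm cross}\cdot\hat v_x|^2\to\Big(1+\frac t{q_X}\Big)k(t),\qquad|\hat v_{y,\rm cross}\cdot\hat v_y|^2\to\Big(1+\frac t{q_Y}\Big)k(t).\end{gathered}\tag{20}$$

We have $\lambda_{\max}=\max_{m,n}[\theta mn+F(m,n)]$, and the overlaps of a leading singular pair are a maximizer. By Eq. (6), we must maximize $\theta mn+\Lambda(m,n)$. Passing to $(|m|,|n|)$ does not decrease this function, so it suffices to find its maximizers with $m,n\ge0$.

Put $\alpha=1+t/q_X$ and $\beta=1+t/q_Y$, so that $A^2+t=q_X(\alpha-m^2)$ and $B^2+t=q_Y(\beta-n^2)$. Using Eq. (8), then $\theta\le\Theta(t)$, and then Cauchy–Schwarz,

$$\begin{aligned}\theta mn+\Lambda(m,n)&\le\theta mn+\Theta(t)\sqrt{(\alpha-m^2)(\beta-n^2)}\\&\le\Theta(t)\Big[mn+\sqrt{(\alpha-m^2)(\beta-n^2)}\,\Big]\\&\le\Theta(t)\sqrt{\alpha\beta}.\end{aligned}\tag{21}$$

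The third inequality is an equality exactly when $m^2/\alpha=n^2/\beta$. Call this common value $\kappa$. Then $A^2+t=(1-\kappa)(q_X+t)$ and $B^2+t=(1-\kappa)(q_Y+t)$. By Eq. (9), the first inequality is then an equality exactly when $\kappa=k(t)$. The only point that can attain the bound is thus

$$m^2=\alpha k(t),\qquad n^2=\beta k(t).$$

This point is admissible, because $0\le k(t)<1-t/(q_X+t)=1/\alpha$, and likewise for $\beta$. The second inequality is an equality there too: either $\theta=\Theta(t)$, or $t=t_*$ and $m=n=0$. Hence this point is the unique maximizer, and Eq. (20) follows.

The argument includes $\theta=0$, which identifies $\lambda_+=\Lambda(0,0)$. For $\theta\le\theta_{\rm crit}$, there is no outlier and both overlaps vanish. For $\theta>\theta_{\rm crit}$, both overlaps are positive, and uniqueness of the maximizer gives $\lim\lambda_{\max}>\lambda_+$. So the cross covariance succeeds exactly when $ab>\theta_{\rm crit}$. Appendix C checks that Eq. (20) agrees with the formulas of Ref. [2].

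We now compare with the self covariances. Equation (19) gives $t_*<\sqrt{q_Xq_Y}$, and so $1+q_Z+2t_*<(1+\sqrt{q_X}+\sqrt{q_Y})^2$. Using Eq. (19) again,

$$\begin{aligned}\theta_{\rm crit}^2&=q_Xq_Y+\sqrt{q_Xq_Y}\,\sqrt{1+q_Z+2t_*}\\&<q_Xq_Y+\sqrt{q_Xq_Y}\,\big(1+\sqrt{q_X}+\sqrt{q_Y}\big)=a_{\rm crit}^2b_{\rm crit}^2.\end{aligned}\tag{22}$$

At all aspect ratios, success of the self covariances therefore implies success of the cross covariance. Just below $(a_{\rm crit},b_{\rm crit})$, the cross covariance succeeds although neither self covariance has an outlier.

### E. Comparing the cross and joint covariances

Some signals are always detected by the joint covariance and missed by the cross covariance: take $a>c_{\rm crit}$ and $b$ small. Since $2ab\le a^2+b^2$, with equality at $a=b$, the reverse occurs for some $(a,b)$ if and only if

$$2\theta_{\rm crit}<c_{\rm crit}^2.\tag{23}$$

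Fix $q_Z$, which fixes $c_{\rm crit}$, and let the mismatch $\max(q_X/q_Y,\,q_Y/q_X)$ grow from $1$ to $\infty$. Then $q_Xq_Y$ decreases continuously and strictly to zero. By Eq. (19), so do $t_*$ and

$$\theta_{\rm crit}^2=t_*(1+t_*)(1+q_Z+2t_*).$$

Thus Eq. (23) holds for large mismatch.

It fails for $q_X=q_Y$. In that case $k(t_*)=0$ reads $q_Z=2t_*(1+2t_*)$, which gives $2\sqrt{q_Z}<1+4t_*$. Consequently,

$$4\theta_{\rm crit}^2=q_Z^2+q_Z(2+4t_*)>q_Z^2+q_Z(1+2\sqrt{q_Z})=c_{\rm crit}^4.$$

*For each $q_Z$ there is therefore a single critical mismatch, larger than one.* Up to it, the joint covariance succeeds whenever the cross covariance does. Beyond it, each method detects signals that the other misses.

For example, take $q_X=1$, $q_Y=20$, and $b=2.5$, as simulated in Ref. [2]. Then $t_*\approx0.916$ and $\theta_{\rm crit}\approx6.47$. The cross covariance succeeds above $a\approx2.59$, and the joint covariance only above $a\approx4.40$.

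## IV. SELF AND JOINT COVARIANCES IN THE LATENT FEATURE MODEL

Reference [2] also quotes the classical transition [1,15] for the joint covariance of the latent feature model. This too follows from Eq. (6). The matrix is now $\Sigma^{1/2}(G\;\,H)^\top(G\;\,H)\Sigma^{1/2}$, with $\Sigma=I+c^2\hat v_z\hat v_z^\top$.

Evaluate its Rayleigh quotient at $u=\Sigma^{-1/2}w$, where $w$ is a unit vector with $w\cdot\hat v_z=m$. Since $|u|^2=(1+c^2s^2)/(1+c^2)$, the maximum at fixed $m$ tends uniformly to

$$(1+c^2)\,\frac{(1+s\sqrt{q_Z})^2}{1+c^2s^2}.$$

The derivative in $s$ has the sign of $\sqrt{q_Z}-c^2s$, so the unique maximizer is $s=\min(1,\sqrt{q_Z}/c^2)$. The squared overlap of $u/|u|$ with $\hat v_z$ is $m^2/(1+c^2s^2)$. For $c^2\le\sqrt{q_Z}$, there is thus no outlier and no overlap. For $c^2>\sqrt{q_Z}$,

$$\lambda_{\max}\to(1+c^2)\Big(1+\frac{q_Z}{c^2}\Big),\qquad|\hat v_{z,\rm joint}\cdot\hat v_z|^2\to\frac{1-q_Z/c^4}{1+q_Z/c^2}.\tag{24}$$

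Equation (17) holds with this value of $\mu^2$. For the self covariances, replace $(c,q_Z)$ by $(a,q_X)$ or $(b,q_Y)$. The formulas in Appendix B of Ref. [2] agree with these when their spike parameter is read as the population eigenvalue $1+c^2$.

## V. DISCUSSION

We obtained the three transitions of the additive spike model, and the comparisons among them, from Eq. (6). That equation says that requiring an overlap $m$ with the signal reduces the aspect ratio available to the noise from $q$ to $q(1-m^2)$. A transition occurs when the gain from the spike first exceeds this loss. The noise edge, the outlier, and the overlaps below, at, and above the threshold all come from the same maximization.

The proof relies on Gaussian noise, as does the model of Ref. [2]. It does not give the density of the bulk, which detection does not require. We have not treated the cross covariance of the latent feature model, which Ref. [2] studies only numerically and Refs. [7,8] solve by other methods.

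## APPENDIX A: BLOCKS OF THE JOINT EIGENVECTOR

The symmetry argument here is that of Ref. [2]. Choose $\hat v_{z,\rm joint}$ uniformly among the leading unit eigenvectors. Its law is invariant under orthogonal maps that fix $\hat v_z$. So it equals $m\hat v_z+\sqrt{1-m^2}\,w$, where $m^2\to\mu^2$ and $w$ is uniform on the unit sphere of $\hat v_z^\perp$.

The vector $w$ is distributed as a normalized Gaussian vector in $\hat v_z^\perp$. By concentration and Borel–Cantelli, its $X$ block satisfies $w_X\cdot\hat v_x\to0$ and $|w_X|^2\to q_X/q_Z$.

The $X$ block of $\hat v_{z,\rm joint}$ is $m(a/c)\hat v_x+\sqrt{1-m^2}\,w_X$. Its squared overlap with $\hat v_x$ tends to the numerator of Eq. (17). Its squared norm tends to the denominator, which is positive.

## APPENDIX B: THE EDGE OF THE BULK

We defined $\lambda_+$ as the limit of the largest noise value. Here we check that this value is not itself isolated. Fix $0<\epsilon<\lambda_+$, and let $\nu$ be the expected number of noise values above $\lambda_+-\epsilon$. We claim that $\liminf\nu/T>0$.

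Suppose that $\nu=o(T)$ along a subsequence, and add any spike above the threshold. The equation for the leading vectors has the form $(\lambda_{\max}-W)w=z$, with $|w|\ge1$. For $C_X$, and analogously for $C_Y$ and $C_Z$, we have $W=G^\top G$, $w=\hat v_{x,\rm self}$, and $z=a^2m\hat v_x$. For $C_{XY}$,

$$W=\begin{pmatrix}0&G^\top H\\H^\top G&0\end{pmatrix},\qquad w=(\hat v_{x,\rm cross},\hat v_{y,\rm cross}),\qquad z=\theta\,(n\hat v_x,\,m\hat v_y).$$

In both cases $m$ and $n$ denote the empirical overlaps.

Let $P$ project onto the eigenspaces of $W$ above $\lambda_+-\epsilon$. Rotational invariance gives $\mathbb E|P\hat v_x|^2\le\nu/N_X$, and likewise for $\hat v_y$, with vectors padded by zeros where needed. Hence $Pz\to0$ in probability along the subsequence. Since $\lambda_{\max}-\|W\|$ has a positive limit, $Pw\to0$ as well.

On the other hand, $|(I-P)w|\le|z|/\epsilon$ for large $T$. It follows that $\lim|z|\ge\epsilon$ for every spike above the threshold. This contradicts Eqs. (15) and (20), in which the overlaps tend to zero as the spike decreases to the threshold.

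## APPENDIX C: AGREEMENT WITH THE EARLIER CROSS-COVARIANCE FORMULAS

This appendix only translates notation. With $p_X=1/q_X$ and $p_Y=1/q_Y$, the cubic equation for the function $\mathfrak f(z)$ of Ref. [2] can be written as

$$\mathfrak f\,(p_Xz\mathfrak f+1-p_X)(p_Yz\mathfrak f+1-p_Y)=p_Xp_Y\,z\,(z\mathfrak f-1).$$

Substituting $z\mathfrak f=1+t$ gives $z^2=(1+t)(q_X+t)(q_Y+t)/t$. Up to normalization, this parametrization and the cubic in Eq. (19) also appear in Ref. [7]. The $\mathcal D$-transform of Ref. [2] becomes $\alpha\beta/z^2=1/\Theta(t)^2$, so the threshold and the outlier found there are ours.

The squared $X$ overlap in Ref. [2] is $-2\alpha/[z\theta^2\mathcal D'(z)]=\alpha\,d\log z/d\log\Theta$. This equals $\alpha k(t)$, because

$$\frac{d\log z^2}{d\log t}=-\frac{k(t)}{1+t},\qquad\frac{d\log\Theta^2}{d\log t}=-\frac1{1+t}.$$

The $Y$ overlap is treated in the same way.

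Finally, let $q_Y\to\infty$ with $q_X$ and $\theta^2/q_Y$ fixed. Then $k(t)\to(q_X-t^2)/(q_X+t)$, so $t_*\to\sqrt{q_X}$ and $\theta_{\rm crit}\sim a_{\rm crit}\sqrt{q_Y}$. Above the threshold, $\lambda_{\max}^2\sim\theta^2(1+t/q_X)$, and the squared $X$ and $Y$ overlaps tend to $1-t^2/q_X$ and $(q_X-t^2)/(q_X+t)$. These are the limiting formulas of Ref. [2], whose auxiliary variables are $t_\alpha\sim\theta_{\rm crit}^2/t$ and $t_\beta\sim q_Y(1+q_X/t)$.
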